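# The split feasibility problem in Hilbert spaces without the exact adjoint: a necessary and sufficient condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection algorithms for the split feasibility problem use the adjoint $A^*$ of the linear operator. We determine when it can be omitted or replaced by another operator $B$. The spaces are separable Hilbert spaces and $(A,B)$ belongs to an arbitrary prescribed class. The operators $A$ and $B$, the constraint functions and their subgradients can be evaluated to any positive tolerance. We prove that some method, deterministic or randomized, converges weakly on all consistent problems if and only if the class is a countable union of bounded, relatively closed sets on each of which $(A,B)\mapsto A^*$ is continuous for the strong operator topologies. In that case a relaxed projection algorithm converges in norm to the minimum-norm solution. In infinite dimensions it follows that normal operators need no adjoint, whereas an unknown rank-one mismatch of arbitrarily small norm rules out every method. We also treat deterministic methods with exact evaluations, a known constraint set $C$, and an arbitrary bounded operator between infinite-dimensional spaces. There the adjoint can be omitted if and only if $C$ is boundedly compact.

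**Keywords** Split feasibility problem · Relaxed projection methods · Adjoint-free methods · Unmatched backprojector · Weak convergence

## 1 Introduction

Consider a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$. The split feasibility problem (SFP) asks for an element of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1}$$

Algorithms for (1) have developed by removing expensive operations one at a time. The original method of Censor and Elfving [1] inverts matrices. Byrne [2] avoided inverses with the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).\tag{2}$$

Yang [3] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, and Qu and Xiu [4] used a line search in place of the norm of $A$. Wang, Yang and Yang [5] admitted inexact steps satisfying

$$\big\|x_{n+1}-P_{C_n}\big(x_n-\gamma A^*(I-P_{Q_n})Ax_n\big)\big\|\le\epsilon_n\|(I-P_{Q_n})Ax_n\|.\tag{3}$$

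Dong, Yao and He [6] proved weak convergence in Hilbert spaces for an instance of (3) with $\sum_n\epsilon_n^2<\infty$, and for a variable-step counterpart.

The adjoint is present in (2) and in all these relaxations. It is often unavailable: a simulation code may provide only $x\mapsto Ax$, and in tomography the backprojector commonly differs from $A^*$ [7, 8].

**Remark 1.1** If $A^*$ is replaced in the relaxed CQ step by an operator $B_n$, then (3) holds with $\epsilon_n=\gamma\|B_n-A^*\|$, because $P_{C_n}$ is nonexpansive. So (3) is exactly the kind of error that an inexact adjoint produces. This leads to the question studied here: how much must be known about $A^*$ for *any* convergent method to exist?

In finite dimensions the question is only one of cost, since $A$ can be recovered column by column. Adjoint-free algorithms and query complexity are studied in [9–11], and the approximation of an operator without its adjoint in [12]. In infinite dimensions, Seidman [13] showed that one particular adjoint-free method, least squares on finite-dimensional subspaces, can diverge. Ben-Artzi et al. [14] showed that two successive limits are needed to solve general invertible linear systems when only matrix entries can be read. In constructive analysis, Richman [15] proved that an operator has an adjoint exactly when distances to the image of the unit ball can be computed. These results do not say for which operators, or which substitutes for $A^*$, a convergent iteration exists. Such an iteration never has to certify its accuracy, so it might conceivably do without an adjoint that it cannot compute.

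We give a complete answer in separable spaces when evaluations are available to every positive tolerance. Let $B$ be the operator offered in place of $A^*$, with $B=0$ if there is none. Suppose that $(A,B)$ is known to lie in a class $\mathcal S$, on which we impose no assumptions. Theorem 4.1 shows that a method converging weakly on all consistent problems exists if and only if

> $\mathcal S$ is a countable union of bounded, relatively closed sets on each of which $(A,B)\mapsto A^*$ is continuous for the strong operator topologies.

Under this condition, $A^*$ can be computed with guaranteed error bounds after finitely many wrong guesses, and a relaxed projection algorithm converges strongly. Thus, if any method converges, the adjoint was recoverable in the first place. Memory, acceleration and randomization do not change this.

The condition is easy to test. In infinite dimensions it holds with $B=0$ for normal operators, co-isometries and lower triangular operators, and it fails for isometries and upper triangular operators. It also fails for the class defined by $\|B-A^*\|\le\epsilon$, and for the class defined by $B=A^{-1}$ and $\|A-I\|\le\epsilon$, however small $\epsilon>0$ is. For deterministic methods we also prove impossibility results with exact evaluations. One of them extends Seidman's phenomenon from least squares to every such method.

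Three tools are borrowed. Our algorithm uses Haugazeau's construction [16, 17]. The necessity proof adapts the locking argument of Blum and Blum [18], and the decomposition that it produces is of the type studied by Jayne and Rogers [19]. The exact-evaluation results use resisting oracles in the manner of Nemirovsky and Yudin [20].

Section 2 fixes the model and collects lemmas. Section 3 gives the algorithm and its convergence. Section 4 proves the characterization and its consequences, and Sect. 5 treats exact evaluations.

## 2 Preliminaries

Throughout, $\mathcal H_1$ and $\mathcal H_2\neq\{0\}$ are separable. We take $\mathcal H_1$ infinite-dimensional, since otherwise the condition above always holds and $A^*$ can be approximated directly. Fix an orthonormal basis $(e_k)_{k\ge1}$ of $\mathcal H_1$ and a sequence $(f_k)_{k\ge1}$ of unit vectors with dense span in $\mathcal H_2$. We make the following assumptions on the SFP.

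(A1) The set $\Gamma$ is nonempty. Its element of least norm is denoted by $x^\dagger$.

(A2) $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c$ and $q$ are real convex functions that are bounded on bounded sets.

By (A2), $c$ and $q$ are weakly lower semicontinuous and Lipschitz on bounded sets. Their subdifferentials are nonempty and are bounded on bounded sets [21].

A *class* is any set $\mathcal S$ of pairs $\theta=(A,B)$ of bounded linear operators $A:\mathcal H_1\to\mathcal H_2$ and $B:\mathcal H_2\to\mathcal H_1$. We write $\theta_j\to\theta$ if $A_jx\to Ax$ and $B_jy\to By$ in norm for all $x$ and $y$. A set of pairs is *bounded* if its operator norms are bounded. On bounded sets this convergence is given by the metric

$$\sum_k2^{-k}\big(\|(A-A')e_k\|+\|(B-B')f_k\|\big),$$

which is complete on closed bounded sets. Note that $\theta_j\to\theta$ always implies the weak convergence $A_j^*y\rightharpoonup A^*y$.

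**Definition 2.1** A class $\mathcal S$ is *$*$-regular* if it is the union of countably many bounded sets $F$, each closed relative to $\mathcal S$, such that

$$\theta_j,\theta\in F,\quad \theta_j\to\theta\quad\Longrightarrow\quad\|A_j^*y-A^*y\|\to0\quad\text{for all }y\in\mathcal H_2.\tag{4}$$

**Definition 2.2** A *method* for $\mathcal S$ poses queries one at a time. Each query specifies a point and a tolerance $\delta>0$, and receives one of four kinds of reply:

- a vector within $\delta$ of $Ax$;
- a vector within $\delta$ of $By$;
- a number within $\delta$ of $c(x)$ and a vector within $\delta$ of an element of $\partial c(x)$;
- the same information for $q$ at $y$.

The method emits iterates $x_0,x_1,\dots$, each after finitely many queries. Queries and iterates may depend arbitrarily on $\mathcal S$ and on earlier replies, and measurably on a random seed. The method *solves a problem weakly* if, however the replies are chosen within their tolerances (possibly at random), it almost surely emits an infinite sequence that converges weakly to a point of $\Gamma$.

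For $c=\frac12d_C^2$, where $d_C$ is the distance to $C$, the gradient is $I-P_C$. So the model includes methods that use metric projections.

The first lemma is a standard property of Mosco convergence. Its hypotheses hold, in particular, under convergence in the Hausdorff metric.

**Lemma 2.1** *Let $D_j$ and $D$ be nonempty closed convex sets. Suppose that each point of $D$ is a norm limit of points $u_j\in D_j$, and that all weak cluster points of all sequences $u_j\in D_j$ lie in $D$. Then $P_{D_j}x\to P_Dx$ for every $x$.*

*Proof* The first hypothesis gives $\limsup_j\|x-P_{D_j}x\|\le\|x-P_Dx\|$. By the second, $P_Dx$ is the only weak cluster point of $(P_{D_j}x)$. Weak convergence and convergence of the norms $\|x-P_{D_j}x\|$ give the assertion. □

**Lemma 2.2** *Let $d_j\rightharpoonup0$ in $\mathcal H_1$ with $\|d_j\|\ge\eta>0$. Let $V$ be a finite-dimensional subspace and $J$ an infinite set of indices. Then there are $j\in J$, an infinite set $J'\subset J$ and $\phi\in V^\perp$ such that*

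$$\langle\phi,d_j\rangle=1,\qquad\langle\phi,d_l\rangle=0\quad(l\in J'),\qquad\|\phi\|\le3/\eta.$$

*Proof* The vectors $d_l'=P_{V^\perp}d_l$ tend weakly to zero and eventually have norm at least $\eta/2$. Choose a subsequence with indices in $J$ and with this lower bound, whose normalized terms $u_l$ satisfy $\sum_{l\ne l'}\langle u_l,u_{l'}\rangle^2\le1/4$. Then $\|\sum\alpha_lu_l\|^2\ge\frac12\sum\alpha_l^2$.

Let $j$ be the first index of the subsequence and $J'$ the set of the remaining ones. The component $v$ of $d_j'$ orthogonal to all $d_l'$, $l\in J'$, has norm at least $\eta/(2\sqrt2)\ge\eta/3$. Take $\phi=v/\|v\|^2$. □

## 3 A relaxed projection algorithm without the exact adjoint

We first assume that $A^*$ can be applied with a known error bound. We then show how $*$-regularity supplies such bounds.

**Algorithm 3.1** *Let $R\ge1$, let $\delta_n\in(0,1]$ tend to zero, and put $x_0=0$. Given $x_n$, obtain with tolerance $\delta_n$:*

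- *an approximation $y_n$ of $Ax_n$;*
- *a value and subgradient $(c_n,\xi_n)$ of $c$ at $x_n$;*
- *a value and subgradient $(q_n,\eta_n)$ of $q$ at $y_n$.*

*Choose $w_n$ with*

$$\|w_n-A^*\eta_n\|\le\delta_n(1+\|\eta_n\|),\tag{5}$$

*and define*

$$\begin{aligned}
C_n&=\{z:c_n+\langle\xi_n,z-x_n\rangle\le3R\delta_n\},\\
G_n&=\{z:q_n+\langle w_n,z-x_n\rangle\le6R^2\delta_n(1+\|\eta_n\|)\},\\
W_n&=\{z:\langle x_n,z-x_n\rangle\ge0\}.
\end{aligned}$$

*Stop if $C_n\cap G_n\cap W_n$ contains no point of norm at most $R$. Otherwise set*

$$x_{n+1}=P_{C_n\cap G_n\cap W_n}(0).$$

Each step is a projection onto a set defined by three linear inequalities.

**Theorem 3.1** *Assume (A1), (A2) and $\|A\|\le R$. If $\|x^\dagger\|\le R$, then Algorithm 3.1 never stops and $x_n\to x^\dagger$ in norm. If $\|x^\dagger\|>R$, it stops after finitely many steps.*

*Proof* Suppose first that the algorithm never stops. Since $x_{n+1}\in W_n$,

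$$\|x_n\|^2+\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2\le R^2.$$

Hence $x_{n+1}-x_n\to0$. The sequences $(y_n)$, $(\xi_n)$, $(\eta_n)$ and $(w_n)$ are bounded. From $x_{n+1}\in C_n\cap G_n$ we obtain

$$\limsup_nc(x_n)\le0,\qquad\limsup_nq(y_n)\le0.$$

As $y_n-Ax_n\to0$, every weak cluster point of $(x_n)$ belongs to $\Gamma$. It has norm at most $R$, so $\|x^\dagger\|\le R$. This proves the last assertion.

Now let $\|x^\dagger\|\le R$, and suppose that $x_n$ has been constructed. The subgradient inequality gives

$$0\ge c(x^\dagger)\ge c_n+\langle\xi_n,x^\dagger-x_n\rangle-(1+2R)\delta_n,$$

so $x^\dagger\in C_n$. Since $\|Ax^\dagger-y_n\|\le2R^2+1$, it also gives

$$\begin{aligned}
0\ge q(Ax^\dagger)&\ge q_n+\langle\eta_n,Ax^\dagger-y_n\rangle-(2R^2+2)\delta_n\\
&\ge q_n+\langle w_n,x^\dagger-x_n\rangle-\delta_n\big[2R^2+2R+2+(2R+1)\|\eta_n\|\big],
\end{aligned}$$

where we used (5). Thus $x^\dagger\in G_n$.

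We have $x^\dagger\in W_0=\mathcal H_1$. If $x^\dagger\in W_n$, then the algorithm does not stop at step $n$, and $\|x_{n+1}\|\le\|x^\dagger\|$. The variational inequality for the projection then gives $x^\dagger\in W_{n+1}$. By induction, the algorithm never stops and $\|x_n\|\le\|x^\dagger\|$ for all $n$.

By the first paragraph, $x^\dagger$ is the only weak cluster point. The norm bound makes the convergence strong. □

Let $\mathcal S$ now be $*$-regular. List the sets of Definition 2.1 as $F_1,F_2,\dots$, with each occurring infinitely often. Choose $R_l\ge l$ such that $\|A'\|\le R_l$ for all $(A',B')\in F_l$.

**Algorithm 3.2** *In phase $l=1,2,\dots$, run Algorithm 3.1 afresh with $R=R_l$ and $\delta_n=1/(n+1)$, and emit its iterates. If it stops, go to phase $l+1$. To obtain $w_n$, do the following for $N=n+1,n+2,\dots$.*

1. *Query $Ae_k$ and $Bf_k$ for $k\le N$ with tolerance $1/N$. Let $E_N$ be the set of pairs in $F_l$ that are compatible with these replies.*
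2. *If $E_N$ is empty, go to phase $l+1$.*
3. *If $\{A'^*\eta_n:(A',B')\in E_N\}$ has diameter at most $\delta_n$, take any of its elements as $w_n$ and leave this loop.*

**Theorem 3.2** *If $\mathcal S$ is $*$-regular, the iterates of Algorithm 3.2 converge strongly to $x^\dagger$ for every problem that satisfies (A1), (A2) and $\theta\in\mathcal S$.*

*Proof* A pair in $E_N$ differs from the true pair $\theta$ by at most $2/N$ on $e_k$ and $f_k$ for $k\le N$. Since $F_l$ is bounded, pairs chosen from $E_N$ converge to $\theta$ as $N\to\infty$.

Suppose that $\theta\notin F_l$. Because $F_l$ is relatively closed, there is $N_0$ such that $E_N=\emptyset$ for $N\ge N_0$, whatever the replies are. Every inner loop is then finite, and the phase ends by step $N_0$.

Suppose that $\theta\in F_l$. Then $\theta\in E_N$ for every $N$. By (4), each inner loop ends at step 3, and the resulting $w_n$ satisfies (5). By Theorem 3.1, the phase either ends or converges strongly to $x^\dagger$, and the latter happens when $R_l\ge\|x^\dagger\|$.

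There is an $l$ with $\theta\in F_l$ and $R_l\ge\|x^\dagger\|$. Hence some phase is infinite, and the assertion follows. □

**Remark 3.1** Algorithm 3.2 is a method in the sense of Definition 2.2. We do not claim that its tests can be carried out by a computer for an arbitrary class. For concrete classes, explicit error bounds can replace them. For example, if $A$ is normal and $w=\sum_{k\le N}\langle\eta,Ae_k\rangle e_k$, then

$$\|A^*\eta-w\|^2=\|A\eta\|^2-\|w\|^2,$$

and the right-hand side involves only $A$.

## 4 A necessary and sufficient condition for convergence

For the converse, a small family of problems suffices. Let $\theta\in\mathcal S$, let $D\subset\mathcal H_1$ be nonempty, compact and convex, and let $0\ne Y\in\mathcal H_2$. The *test problem* $(\theta,D,Y)$ is given by

$$C=D,\qquad Q=\{y:\langle Y,y\rangle\ge\beta\},\qquad\beta=\max_{x\in D}\langle A^*Y,x\rangle,$$

with $c=\frac12d_C^2$ and $q=\frac12d_Q^2$. It satisfies (A1) and (A2). Its solutions are the maximizers of $\langle A^*Y,\cdot\rangle$ on $D$.

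The next lemma turns a method into a sequence of continuous functions. Put $\chi(t)=\min\{1,\max\{0,t\}\}$.

**Lemma 4.1** *Suppose that some method solves every test problem weakly, and let $h\in\mathcal H_1$. Then there are real numbers $p_n(\theta,D,Y)$, unchanged when $Y$ is multiplied by a positive scalar, with the following properties.*

(a) *The limit $\lim_np_n(\theta,D,Y)$ exists. If $z$ is the only solution, this limit equals $\chi(\langle h,z\rangle)$.*

(b) *Let $(\theta_j,D_j,Y_j)$ and $(\theta,D,Y)$ be test problems with levels $\beta_j$ and $\beta$. If $\theta_j\to\theta$, $P_{D_j}\to P_D$ pointwise, $Y_j\to Y$ and $\beta_j\to\beta$, then $p_n(\theta_j,D_j,Y_j)\to p_n(\theta,D,Y)$ for each $n$.*

*Proof* We specify one random way of replying. Each kind of reply lies in a separable normed space, where pairs carry the maximum norm. Fix a dense sequence $(r_k)$ in that space. When the exact reply is $r$ and the tolerance is $\delta$, return $r_k$ with probability

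$$\frac{2^{-k}(\delta-\|r-r_k\|)_+}{\sum_l2^{-l}(\delta-\|r-r_l\|)_+}.\tag{6}$$

These replies are admissible, and (6) is continuous in $r$. Define $p_n=\mathbb E\,\chi(\langle h,x_n\rangle)$. Part (a) follows by bounded convergence.

For (b), let $\omega$ be the seed, and let $\mathbf k$ be the finite list of indices returned before $x_n$ is emitted. The pair $(\omega,\mathbf k)$ determines $x_n$ and all preceding queries. Its law has a density with respect to the product of the law of $\omega$ and counting measure.

This density vanishes unless the method, with seed $\omega$, emits $x_n$ after exactly the replies $\mathbf k$. That condition does not involve the problem. When it holds, the density is a finite product of factors (6). Under the hypotheses of (b), the exact reply to every fixed query converges, so the densities converge pointwise. They are probability densities, so by Scheffé's lemma they converge in $L^1$. This proves (b). □

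**Theorem 4.1** *For an arbitrary class $\mathcal S$, the following are equivalent.*

(i) *$\mathcal S$ is $*$-regular.*

(ii) *Some deterministic method converges strongly to $x^\dagger$ on every problem satisfying (A1), (A2) and $\theta\in\mathcal S$.*

(iii) *Some method, possibly randomized, solves every such problem weakly.*

(iv) *Some method, possibly randomized, solves every test problem weakly.*

*Proof* Theorem 3.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) ⇒ (iv) is immediate. Assume (iv). The pairs with $A=0$ and $\|B\|\le m$ form relatively closed sets satisfying (4), so it remains to cover the pairs with $A\ne0$.

*Step 1: problems with two distant solutions.* Let $Z$ be the set of tuples $t=(D,Y,u^0,u^1)$, where $D\subset\mathcal H_1$ is nonempty, compact and convex, $Y\in\mathcal H_2$, and $u^0,u^1\in\mathcal H_1$. Let $d$ be the maximum of the Hausdorff distance and the three norm distances. Then $(Z,d)$ is complete and separable.

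For $\theta\in\mathcal S$ and $h\in\{e_1,e_2\}$, let $T(\theta,h)$ consist of the tuples such that

$$A^*Y\ne0,\qquad\langle h,u^0\rangle<0,\qquad\langle h,u^1\rangle>1,$$

and both $u^0$ and $u^1$ are maximizers of $\langle A^*Y,\cdot\rangle$ on $D$. This set is the intersection of an open and a closed subset of $Z$, so it is a Baire space.

If $A\ne0$, then $T(\theta,h)$ is nonempty for some $h\in\{e_1,e_2\}$. Indeed, take $Y$ with $A^*Y\ne0$ and $h$ not parallel to $A^*Y$. Choose $u\perp A^*Y$ with $\langle h,u\rangle=2$, and use the tuple $([-u,u],Y,-u,u)$.

Fix such an $h$, and take $p_n$ from Lemma 4.1. By Lemmas 2.1 and 4.1(b), each $p_n$ is continuous on $T(\theta,h)$. By Lemma 4.1(a), the closed sets

$$\{t\in T(\theta,h):|p_n(\theta,D,Y)-i|\ge1/3\text{ for all }n\ge N\},\qquad i\in\{0,1\},\ N\ge1,$$

cover $T(\theta,h)$. By Baire's theorem, one of them has an interior point $t_\theta=(D_\theta,Y_\theta,u_\theta^0,u_\theta^1)$. After rescaling $Y$ we may assume $\|A^*Y_\theta\|=1$. Consequently there are $i\in\{0,1\}$ and an integer $m\ge1$ such that

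$$\|A\|,\|B\|\le m,\quad\max_{x\in D_\theta}\|x\|\le m,\quad\langle h,u_\theta^0\rangle<-\frac1m,\quad\langle h,u_\theta^1\rangle>1+\frac1m,\tag{7}$$

and

$$|p_n(\theta,D,Y)-i|\ge\frac13\quad\text{whenever }n\ge m,\ \ t\in T(\theta,h),\ \ d(t,t_\theta)\le\frac1m.\tag{8}$$

*Step 2: a countable partition.* Group the pairs $\theta$ according to $(h,i,m)$, and put

$$\rho=\frac1{100m^3},\qquad s=\frac1{4m}.$$

Since $Z$ and $\mathcal H_1$ are separable, each group splits into countably many nonempty sets $F$ such that, for all $\theta,\theta'\in F$,

$$d(t_\theta,t_{\theta'})\le\rho,\qquad\|A^*Y_\theta-A'^*Y_{\theta'}\|\le\rho.\tag{9}$$

Fix one such $F$.

**Claim** *If $\theta_j\in F$ and $\theta_j\to\theta\in\mathcal S$, then $A_j^*y\to A^*y$ in norm for every $y$.*

Choose $\theta_0\in F$, and write $t_{\theta_0}=(K,Y_0,u^0,u^1)$ and $a=A_0^*Y_0$. Thus $\|a\|=1$.

Suppose that the claim fails. The vectors $y$ with $A_j^*y\to A^*y$ then form a proper subspace, which contains no ball. So there is $Y$ with $\|Y-Y_0\|\le\rho$ such that $a_j:=A_j^*Y$ does not converge in norm to $\bar a:=A^*Y$. We have $a_j\rightharpoonup\bar a$. By (7), (9) and weak lower semicontinuity of the norm,

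$$\|a_j-a\|\le2m\rho+\rho\le3m\rho,\qquad\|\bar a-a\|\le3m\rho<\tfrac12.\tag{10}$$

Pass to a subsequence with $\|a_j-\bar a\|\ge\eta>0$, and put $v_j=(a_j-\bar a)/\|a_j-\bar a\|$. Then $v_j\rightharpoonup0$ and, for large $j$,

$$\langle a_j,v_j\rangle=\|a_j-\bar a\|+\langle\bar a,v_j\rangle\ge\eta/2.\tag{11}$$

We first build a problem for $\theta$ with a unique solution. Let $M=\max_{x\in K}\langle\bar a,x\rangle$. The points $u^0$ and $u^1$ maximize $\langle a,\cdot\rangle$ on $K$. Hence (7) and (10) give, for $k=0,1$,

$$M\ge\langle\bar a,u^k\rangle\ge M-6m^2\rho\ge M-s/4,\qquad\langle\bar a,a\rangle\ge1/2.$$

Therefore $\langle\bar a,\cdot\rangle$ takes every value in $[M,M+s/4]$ on the segment $[u^k,u^k+sa]$. Put $\beta=M+s/4$ and $\sigma=\min\{1,\eta\}\,s/4$. Choose $z^k$ on these segments so that

$$\langle\bar a,z^i\rangle=\beta,\qquad\langle\bar a,z^{1-i}\rangle=\beta-\sigma,$$

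and let $D=\operatorname{conv}(K\cup\{z^0,z^1\})$. The test problem $(\theta,D,Y)$ has level $\beta$, and its only solution is $z^i$. By (7), $\chi(\langle h,z^i\rangle)=i$. Lemma 4.1(a) yields

$$\lim_np_n(\theta,D,Y)=i.\tag{12}$$

Next we approximate this problem by problems for $\theta_j$ with two distant solutions. Define

$$\tau_j=\frac{\langle a_j,z^i-z^{1-i}\rangle}{\langle a_j,v_j\rangle},\qquad z_j=z^{1-i}+\tau_jv_j,\qquad D_j=\operatorname{conv}(D\cup\{z_j\}).$$

The numerator of $\tau_j$ tends to $\sigma$. By (11), $0<\tau_j\le4\sigma/\eta\le s$ for large $j$. By construction, $\langle a_j,z_j\rangle=\langle a_j,z^i\rangle$.

Since $K$ is compact, $\max_K\langle a_j,\cdot\rangle\to M<\beta$. Also $\langle a_j,z^{1-i}\rangle\to\beta-\sigma$ and $\langle a_j,z^i\rangle\to\beta$. Thus, for large $j$, both $z^i$ and $z_j$ maximize $\langle a_j,\cdot\rangle$ on $D_j$, and the maximum $\beta_j$ tends to $\beta$.

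Form the tuple $t_j$ from $D_j$ and $Y$, with $z^i$ in the place of $u^i$ and $z_j$ in the place of $u^{1-i}$. Then $d(t_j,t_{\theta_0})\le2s<1/m$. By (7) and (10), $t_j\in T(\theta_j,h)$. By (9), $d(t_j,t_{\theta_j})\le2s+\rho\le1/m$. So (8) applies to $\theta_j$ and gives, for all large $j$,

$$|p_n(\theta_j,D_j,Y)-i|\ge1/3\qquad\text{for all }n\ge m.\tag{13}$$

Finally, $D\subset D_j\subset D+[0,s]v_j$ and $v_j\rightharpoonup0$. By Lemma 2.1, $P_{D_j}\to P_D$ pointwise. Lemma 4.1(b) allows us to let $j\to\infty$ in (13), and we obtain $|p_n(\theta,D,Y)-i|\ge1/3$ for all $n\ge m$. This contradicts (12) and proves the claim.

*Step 3: passing to closures.* Let $\overline F$ be the closure of $F$ in $\mathcal S$, which is a bounded set. Suppose that $\theta_j\to\theta$ in $\overline F$, and fix $y$. By the claim, there are $\theta_j'\in F$ at distance less than $1/j$ from $\theta_j$ with $\|A_j'^*y-A_j^*y\|<1/j$. Then $\theta_j'\to\theta$, and a second use of the claim gives $A_j^*y\to A^*y$. So $\overline F$ satisfies (4), and $\mathcal S$ is $*$-regular. □

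We call $\mathcal S$ *solvable* if it has the equivalent properties of Theorem 4.1. Every subclass of a solvable class is solvable. For convex classes the condition becomes plain continuity.

**Corollary 4.1** *A nonempty, bounded, closed and convex class $\mathcal S$ is solvable if and only if (4) holds with $F=\mathcal S$.*

*Proof* Only necessity needs proof. By Baire's theorem, (4) holds on a nonempty relatively open set $U\subset\mathcal S$. Fix $\theta'\in U$, and let $\theta_j\to\theta$ in $\mathcal S$. Choose $\lambda\in(0,1)$ so small that $(1-\lambda)\theta'+\lambda\theta\in U$. Applying (4) to the sequence $(1-\lambda)\theta'+\lambda\theta_j$ gives $A_j^*y\to A^*y$. □

**Corollary 4.2** *Let $\epsilon>0$, and let $y_0\in\mathcal H_2$ be a unit vector.*

(a) *For every bounded $A_0$, the class*

$$\{(A_0+\langle v,\cdot\rangle y_0,\ A_0^*):\|v\|\le\epsilon\}$$

*is not solvable. In particular, the class of all pairs with $\|B-A^*\|\le\epsilon$ is not solvable.*

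(b) *If $\mathcal H_1=\mathcal H_2$ and $\epsilon<1$, the class $\{(A,A^{-1}):\|A-I\|\le\epsilon\}$ is not solvable.*

(c) *Let $\mathcal H_1=\mathcal H_2$ and $B=0$. The following classes are solvable: the normal operators, the co-isometries, and the lower triangular or banded operators with respect to $(e_k)$, even with unknown bandwidth. The upper triangular operators and the isometries are not solvable.*

*Proof* (a) The class is bounded, closed and convex. Taking $v=\epsilon e_j$ gives $A_j\to A_0$, whereas $A_j^*y_0=A_0^*y_0+\epsilon e_j$. Apply Corollary 4.1.

(b) Apply the same argument to the subclass $A=I+\langle v,\cdot\rangle y_0$, $B=I-\langle v,\cdot\rangle y_0$, with $v\perp y_0$ and $\|v\|\le\epsilon$.

(c) Intersect each class with norm balls, and in the banded case also bound the bandwidth. This gives relatively closed sets.

For normal operators $\|A^*y\|=\|Ay\|$, and for co-isometries $\|A^*y\|=\|y\|$. In both cases $A_j^*y\rightharpoonup A^*y$ and the norms converge, so (4) holds. For normal operators this is well known [22]. In the lower triangular and banded cases, $A^*e_k$ lies in a fixed finite-dimensional space for each $k$, and (4) follows again.

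The upper triangular operators contain the class in (a) with $A_0=0$ and $y_0=e_1$.

The isometries form a closed bounded class. If it were solvable, Baire's theorem would give (4) on a nonempty relatively open subset. That subset contains all isometries agreeing with a given one on $e_1,\dots,e_N$, for some $N$. Among these choose $A$ whose range is orthogonal to a unit vector $y$. For $j>N$, put $A_je_j=y$ and $A_je_k=Ae_k$ for $k\ne j$. Then $A_j\to A$, but $A_j^*y=e_j$ and $A^*y=0$, a contradiction. □

**Remark 4.1** We return to the operators $B_n$ of Remark 1.1.

Suppose that they come with known bounds $\|B_n-A^*\|\le\delta_n\to0$. Then $w_n=B_n\eta_n$ satisfies (5). Start Algorithm 3.1 with $R\ge\max\{1,\|B_0\|+\delta_0\}$, and restart it with $R$ doubled whenever it stops. This gives strong convergence without any summability of the errors.

In contrast, no method converges for all sequences with $\|B_n-A^*\|\to0$ at an unknown rate. For the class in Corollary 4.2(a), querying $Ae_1,\dots,Ae_n$ with tolerance $1/n$ gives approximations that converge in norm to $v$. These yield such a sequence $B_n$, so the supposed method would solve that class.

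## 5 Exact evaluations and a known constraint set

The proof of Theorem 4.1 uses small errors in the replies, and it varies $C$ and $Q$. We now show that the obstruction persists without either feature, at least for deterministic methods.

In this section $B=0$, the space $\mathcal H_2$ is infinite-dimensional, and the method knows $C$ completely. Fix an orthonormal sequence $(g_k)_{k\ge0}$ in $\mathcal H_2$ whose span has an infinite-dimensional orthogonal complement, and put

$$b_k=4^{-k},\qquad b=\sum_{k\ge0}b_kg_k.$$

An *exact method* is a deterministic method that also knows $Q=\{b\}$ and receives exact values $Ax$. By inserting unused queries, we may assume that it poses infinitely many queries, with at least one between any two iterates. Recall that $C$ is *boundedly compact* if its closed bounded subsets are compact.

**Theorem 5.1** *Let $C\subset\mathcal H_1$ be nonempty, closed and convex.*

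(a) *If $C$ is boundedly compact, there is a deterministic method, using only approximate values of $A$ and $q$, that converges strongly to $x^\dagger$ for every bounded $A$ and every $q$ satisfying (A1) and (A2).*

(b) *If $C$ is not boundedly compact, then for every exact method there is a compact operator $A$ with $b\in A(C)$ on which the iterates do not converge weakly to a solution.*

*Proof* (a) This is a form of the classical method of quasi-solutions [23]. Take a finite $n^{-2}$-net in $\{x\in C:\|x\|\le n\}$. At each net point evaluate $A$, and then $q$ at the reply, both with tolerance $n^{-2}$. Accept the point if the resulting value is at most $1/n$. Let $x_n$ be an accepted point of least norm, or $0$ if there is none.

Since $q$ is Lipschitz near $Ax^\dagger$, a net point nearest to $x^\dagger$ is accepted for all large $n$. Hence $\limsup_n\|x_n\|\le\|x^\dagger\|$. Every weak cluster point of $(x_n)$ lies in $\Gamma$, so $x_n\to x^\dagger$.

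(b) There are $\bar c\in C$, $\eta>0$ and $d_j\rightharpoonup0$ with $\bar c+d_j\in C$ and $\|d_j\|\ge\eta$. We construct $A$ in rounds. Round $0$ precedes all queries, and round $k\ge1$ takes place when the $k$th query has been posed.

In round $k$, apply Lemma 2.2 with the following data. The set $J$ is the infinite set left by the previous round, or all indices if $k=0$. The space $V$ is spanned by $\bar c$, the first $k$ query points, and $v_0,\dots,v_{k-1}$. Denote the resulting vectors $d_j$ and $\phi$ by $v_k$ and $\phi_k$. Then $\phi_k$ annihilates $\bar c$ and the first $k$ query points, and

$$\langle\phi_k,v_k\rangle=1,\qquad\langle\phi_k,v_l\rangle=0\quad(l\ne k),\qquad\|\phi_k\|\le3/\eta.$$

Some rounds $0=k_0<k_1<\cdots$ will be *marked*. Put $\tau_{k_j}=2^{-j-2}$ for marked rounds and $\tau_k=2^{-k-2}$ for the others, so that $\sum_k\tau_k<1$. With $s_k(x)=\langle\phi_k,x\rangle/\tau_k$, define

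$$Ax=\sum_{k\ge0}b_ks_k(x)g_k+\sum_{j\ge1}b_{k_{j-1}}s_{k_j}(x)g_{k_{j-1}}.\tag{14}$$

The second sum runs over the marked rounds that occur. Since $k_j\ge j$, the rank-one terms have summable norms, so $A$ is compact. Terms that involve $s_l$ with $l\ge k$ vanish at the $k$th query point. The reply to that query is therefore determined by earlier rounds.

The equation $Ax=b$ is equivalent to the following conditions:

- $s_k(x)=1$ for every unmarked $k$;
- $s_{k_{j-1}}(x)+s_{k_j}(x)=1$ for consecutive marked rounds;
- $s_{k_L}(x)=1$ if there is a last marked round $k_L$.

These conditions can always be met with values $\sigma_k\in\{0,1\}$. The point $\bar c+\sum_k\tau_k\sigma_kv_k$ lies in $C$ and realizes these values, so $b\in A(C)$. If $k_L$ is the last marked round, every solution has $s_0(x)=\pi_L$, where $\pi_L=1$ for even $L$ and $\pi_L=0$ for odd $L$.

It remains to choose the marks. After round $k_j$, leave rounds unmarked until the method emits a new iterate with $|s_0(x_n)-\pi_j|<1/3$. Then mark the next round.

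If only finitely many rounds are marked, $s_0(x_n)$ does not tend to the value that $s_0$ takes on the solution set. If infinitely many are marked, $s_0(x_n)$ is infinitely often above $2/3$ and infinitely often below $1/3$. In either case the iterates do not converge weakly to a solution. □

The operator (14) need not be injective. For linear equations, uniqueness of the solution does not help.

**Theorem 5.2** *Let $C=\mathcal H_1$. For every exact method there is an injective compact operator $A$ with $b\in A(\mathcal H_1)$ on which the iterates do not converge weakly to $A^{-1}b$.*

*Proof* Let $(g_l')$ be an orthonormal sequence orthogonal to all $g_k$. Using rounds as before, we build an orthonormal basis of $\mathcal H_1$ consisting of vectors $\phi_k$ and $\psi_l$.

In round $k\ge1$, first append at most two vectors $\psi_l$, so that the span of all chosen vectors contains $e_k$ and the $k$th query point. Set $A\psi_l=2^{-l}g_l'$. The reply is now determined. Then, in every round $k\ge0$, choose a unit vector $\phi_k$ orthogonal to all chosen vectors, and define its image in one of three ways:

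- in an ordinary round, $A\phi_k=2^kb_kg_k$;
- in the $j$th raising round, $A\phi_k=j^{-1}b_kg_k$;
- in the $j$th lowering round, $A\phi_k=2^j(b_kg_k+b_{k'}g_{k'})$, where $k'$ is the $j$th raising round.

Round $0$ is ordinary, and round $1$ is the first raising round. After the $j$th raising round $k'$, play ordinary rounds until the method emits an iterate with $\langle\phi_{k'},x_n\rangle>j-1$. Then play the $j$th lowering round, followed by the next raising round.

The $j$th raising round has index at least $j$. Hence the images of the basis vectors have summable norms, and $A$ is compact. It is an orthogonal sum of injective blocks of size one or two, so it is injective.

The solution of $Ax=b$ has coefficient $0$ at each $\psi_l$ and $2^{-k}$ at each ordinary $\phi_k$. At the $j$th completed raising and lowering pair, its coefficients are $0$ and $2^{-j}$. If the $j$th raising round is never followed by a lowering round, its coefficient there is $j$. These coefficients are square-summable, so $b\in A(\mathcal H_1)$.

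If some wait never ends, the iterates do not converge weakly to this solution, since eventually $\langle\phi_{k'},x_n\rangle\le j-1$. If every wait ends, the iterates are unbounded. □

## 6 Concluding remarks

Exact projections and the norm of $A$ can be removed from the CQ algorithm without losing convergence. The adjoint is different. In separable Hilbert spaces, with evaluations to any positive tolerance, it can be removed for a class of operators exactly when that class is $*$-regular. Whenever a weakly convergent method exists, a strongly convergent one based on half-spaces exists too.

The negative results concern convergence of the iterates in infinite dimensions. They do not preclude small residuals, or convergence on each fixed discretization. Section 5 covers deterministic methods only, and we do not know whether its conclusions hold for randomized methods with exact evaluations.
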